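# One Responsive Bus Is Enough: Frequency Control in Lossless AC Power Networks at Almost Every Load

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen and You interpreted frequency dynamics as an algorithm for cost minimization, and established its convergence under DC power flow with a frequency-sensitive load at every bus. We prove convergence under lossless AC power flow when just one bus responds to frequency at the equilibrium. The other buses may be inside deadbands, saturated, or constant-power loads with variable voltage. The connected graph, the inertias and the reactances are arbitrary. There are two restrictions. The optimal injections must avoid an algebraic hypersurface determined by the network, which excludes a set of loads of measure zero. The trajectory must have bounded angle differences and stay in a compact part of the regular region of the power flow equations. We show that exceptional loads do occur, and that the statement is false under the DC approximation. Under the same restrictions, the Chen–You controller recovers the nominal frequency and the economic dispatch with a single frequency-sensitive load.**

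***Keywords*—Frequency control, reverse and forward engineering, deadband, AC power flow, partial damping, differential algebra.**

## I. Introduction

Primary frequency control has two tasks. It shares a power imbalance among the available resources, and it damps the oscillations that the imbalance excites. A generator that is inside its deadband or at a capacity limit does not help with the second task, and neither does a constant-power load. An oscillation can therefore persist if it is invisible at the buses that still respond.

Chen and You [1] showed that the frequency dynamics is a primal-dual algorithm for a cost minimization problem. Their convergence theorem [1, Theorem 4] uses linearized line flows and a strictly increasing load response at every bus. They also state that, without such loads, a nonzero aggregate load deviation is enough for convergence [1, Corollary 5]. Such a deviation may push only one generator out of its deadband. This raises the question of whether one bus can damp a whole network.

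For linearized flows it cannot in general. Two identical machines may swing against each other forever, however the load is distributed. We show that the nonlinearity of AC power flow removes this obstruction: *in every connected lossless network, one responsive bus is enough at almost every load*. The result covers all trajectories, of any amplitude, that have bounded angle differences and stay in a compact part of the regular region defined in Section III. Symmetric networks and identical machines are included.

The main step is to exclude undamped motions during which one bus keeps a constant frequency. We treat the injections as independent indeterminates, expand the motion formally around infinite injection, and average out the fast phases. This shows that such a motion can exist at a generic load only if a fixed subspace of angles decouples at all operating points. A connected network has no such subspace.

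## II. Related work

The optimization view of frequency control was developed in [2], [1], [3] for linearized flows. For sinusoidal flows, Kasis, Devane and Lestas [4] obtain local convergence from a passivity condition imposed bus by bus. Networks with constant-power loads are studied in [5]. The energy function that we use is the classical structure-preserving one [6], [7].

The closest results concern partial damping. Koerts, Bürger, van der Schaft and De Persis [8] characterize convergence of linear networks with damped and undamped nodes. Gholami and Sun [9] characterize hyperbolicity of an equilibrium of the swing equations by observability of its linearization. These criteria must be checked for the given parameters, and they do not exclude nonlinear oscillations of finite amplitude.

For nonlinear oscillators, chains damped at one end are treated in [10]. For networks coupled to heat baths, [11] uses a propagation condition on the graph. With one damped node, that condition holds only for a path damped at an end. Other graphs are covered in [12], for anharmonic polynomial potentials. We know of no earlier convergence theorem with one damped bus that allows all connected graphs, inertias and reactances.

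Our proof borrows the normal form of averaging theory [13], the Kolchin–Ostrowski argument for independence of exponentials [14], and Kron reduction [15]. The appearance of rational subspaces is in the spirit of Ax [16].

## III. System Model

Let $(\mathcal N,\mathcal E)$ be a connected graph of lossless lines with inverse reactances $B_{ij}>0$. Bus $i$ has voltage $V_ie^{\iota\theta_i}$, where $\iota=\sqrt{-1}$, and frequency deviation $\omega_i=\dot\theta_i$. The *machines* $i\in\mathcal N^M$ have inertia $M_i>0$, and $M_i=0$ elsewhere. A possibly empty set $\mathcal N^Q\subset\mathcal N\setminus\mathcal N^M$ consists of constant-power buses, at which $V_i=e^{\rho_i}$ is variable. All other $V_i>0$ are fixed. For a *state* $x=(\theta,\rho)$, put

$$U(x)=\frac12\sum_{(i,j)\in\mathcal E}B_{ij}\,\big|V_ie^{\iota\theta_i}-V_je^{\iota\theta_j}\big|^2 .$$

The active and reactive powers delivered to the network are

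$$P_i=\frac{\partial U}{\partial\theta_i}=\sum_jB_{ij}V_iV_j\sin(\theta_i-\theta_j),\qquad Q_i=\frac{\partial U}{\partial\rho_i}.$$

The frequency-sensitive load at bus $i$ is $G_i(\omega_i)$, and the controlled generation, mechanical or renewable, is $F_i(\omega_i)$. We assume that $G_i$ and $-F_i$ are continuous and nondecreasing, vanish at $0$, and vanish identically for $i\in\mathcal N^Q$. Deadbands and saturation are thus allowed. With $R_i=G_i-F_i$ and constant uncontrolled net loads $P^I,Q^I$, the dynamics is

$$M_i\dot\omega_i=-P_i^I-R_i(\omega_i)-P_i,\quad i\in\mathcal N, \tag{1}$$

$$0=Q_i^I+Q_i,\quad i\in\mathcal N^Q. \tag{2}$$

The nominal injections, which sum to zero, are included in $P^I$. Taking $\mathcal N^Q=\emptyset$ and linearizing $P_i$ gives the model of [1].

A *trajectory* is a solution on $[0,\infty)$ for which $x$ and the machine frequencies are locally absolutely continuous. Equations and limits involving the other frequencies are understood outside a null set of times.

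We assume that the load can be balanced, that is, $\sum_i(P_i^I+R_i(\omega^*))=0$ for some $\omega^*$. Define

$$p_i=-P_i^I-R_i(\omega^*),\qquad s=(p,-Q^I). \tag{3}$$

The injection vector $s$ lies in the linear space $\mathcal S$ given by $\sum_ip_i=0$. Hence $\hat U(x)=U(x)-s\cdot x$ is unchanged by a common shift of the angles.

Bus $i$ is *responsive* if $R_i(\omega)\ne R_i(\omega^*)$ for all $\omega\neq\omega^*$. Let $\mathcal G$ be the set of machines and responsive buses. The *algebraic variables* $a$ are $\rho$ and the angles outside $\mathcal G$. A state is *regular* if $\nabla_a^2U$ is positive definite there.

A trajectory is *confined* if, modulo a common shift of the angles, it stays in a compact set of regular states. Angles are real numbers here and are not reduced modulo $2\pi$. When there are no algebraic variables, confinement just means bounded angle differences. Some such restriction is needed, since the power flow equations $\nabla U=s$ may have no solution.

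## IV. Reverse Engineering

### A. Equilibria and cost minimization

Define the costs

$$C_i^S(P)=\sup_\omega\Big(P\omega-\int_0^\omega G_i\Big),\qquad C_i^G(P)=\sup_\omega\Big(\int_0^\omega F_i-P\omega\Big).$$

After elimination of the line flows, the problem (12)–(15) of [1] reads

$$\min\ \sum_i\big(C_i^S(P_i^S)+C_i^G(P_i^G)\big)\quad\text{subject to}\quad\sum_i(P_i^G-P_i^S-P_i^I)=0. \tag{4}$$

The following observation is from [1].

**Proposition 1.** *The values $P_i^S=G_i(\omega^*)$ and $P_i^G=F_i(\omega^*)$ solve (4).*

*Proof:* They are feasible, and they minimize $C_i^S(P)-\omega^*P$ and $C_i^G(P)+\omega^*P$, respectively. The sum of the linear terms is constant on the feasible set. ∎

### B. Hidden motions and convergence of frequency dynamics

Fix a bus $0\in\mathcal G$. Put $\hat M_i=M_i$ at machines and $\hat M_i=1$ at the other buses of $\mathcal G$. A *hidden motion* is a curve of regular states, defined on some time interval, such that

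$$\hat M_i\ddot\theta_i=p_i-P_i\ \ (i\in\mathcal G),\qquad \nabla_a\hat U=0,\qquad\theta_0\equiv0. \tag{5}$$

**Proposition 2.** *There is a nonzero polynomial $\Delta$ on $\mathcal S$, depending only on the graph, $\mathcal N^Q$, the inertias, the $B_{ij}$ and the fixed voltages, such that the following hold whenever $\Delta(s)\ne0$.*

1. *The solutions of $\nabla U=s$ are isolated, modulo a common shift.*
2. *For every set $\mathcal G$ with $\mathcal N^M\subset\mathcal G\subset\mathcal N\setminus\mathcal N^Q$ and every bus $0\in\mathcal G$, all hidden motions are constant.*

*Proof:* See the Appendix. ∎

We next show that a confined trajectory approaches hidden motions. Call a function $f$ *negligible* if $\int_t^{t+1}|f|\to0$ as $t\to\infty$. Write $e_i=R_i(\omega_i)-R_i(\omega^*)$, so that (1) becomes

$$M_i\dot\omega_i=p_i-P_i-e_i. \tag{6}$$

**Lemma 3.** *Along a confined trajectory:*

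1. *every $e_i$ is negligible, and so is $\omega_i-\omega^*$ at each responsive bus;*
2. *the machine frequencies are bounded and uniformly continuous, and $\theta_{\mathcal G}$ is uniformly continuous;*
3. *$g=\nabla_a\hat U$ tends to zero.*

*Proof:* The energy $H=\frac12\sum_iM_i(\omega_i-\omega^*)^2+\hat U$ satisfies

$$\dot H=-\sum_i(\omega_i-\omega^*)e_i .$$

Each product in the sum is nonnegative, and $\hat U$ is bounded along the trajectory. So $H$ converges, the machine frequencies are bounded, and each product is integrable. For every $\eta>0$,

$$|e_i|\le\max_{|\omega-\omega^*|\le\eta}|R_i(\omega)-R_i(\omega^*)|+\frac{(\omega_i-\omega^*)e_i}{\eta},$$

and at a responsive bus

$$|\omega_i-\omega^*|\le\eta+\frac{(\omega_i-\omega^*)e_i}{\min_\pm|R_i(\omega^*\pm\eta)-R_i(\omega^*)|}.$$

Integrate over $[t,t+1]$, let $t\to\infty$, and then let $\eta\to0$. This proves 1), and 2) follows from 1) and (6). Since $H$ converges, $\hat U(x(t))$ is uniformly continuous too.

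Each component of $g$ equals some $-e_i$ or zero, so $g$ is negligible. By confinement and Taylor's formula, there are $c,C,\eta_0>0$ such that

$$\hat U(x')-\hat U(x)\ge c|a'-a|^2-|g(x)|\,|a'-a|-C|\theta'_{\mathcal G}-\theta_{\mathcal G}| \tag{7}$$

and $|g(x')-g(x)|\le C|x'-x|$, whenever $x$ is on the trajectory and $|a'-a|,|\theta'_{\mathcal G}-\theta_{\mathcal G}|\le\eta_0$.

Fix $\eta\le\eta_0$. Choose $h>0$ so that, on every interval of length $h$, $\hat U$ varies by less than $c\eta^2/4$ and $\theta_{\mathcal G}$ varies by less than $\min\{\eta,c\eta^2/(4C)\}$. If $|g(t_0)|\le c\eta/2$, then (7) prevents $|a(t)-a(t_0)|$ from reaching $\eta$ on $[t_0,t_0+h]$. Hence $|g|\le(c/2+2C)\eta$ on that interval. Since $g$ is negligible, every sufficiently late interval of length $h$ contains such a $t_0$. As $\eta$ is arbitrary, 3) follows. ∎

**Theorem 4.** *Suppose that at least one bus is responsive and that $\Delta(s)\neq0$. Then every confined trajectory of (1)–(2) converges, modulo a common shift, to a solution of $\nabla U=s$. The frequencies of the machines and responsive buses converge to $\omega^*$, and $(G_i(\omega_i),F_i(\omega_i))_{i\in\mathcal N}$ converges to a solution of (4).*

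*For any given network and control functions, the loads $(P^I,Q^I)$ with $\Delta(s)=0$ form a set of measure zero.*

*Proof:* Let bus $0$ be responsive, and replace $\theta_i$ by $\theta_i-\omega^*t$. Consider a limit point of the state and machine frequencies, attained along times $t_l\to\infty$. Translate the trajectory in time by $t_l$, and shift the angles so that $\theta_0$ starts at zero.

The limit state is regular. By the implicit function theorem, $(\theta_{\mathcal G},g)$ are coordinates near it. By Lemma 3 and continuity of $x$, the translated trajectories remain in this chart for a fixed positive time. By the Arzelà–Ascoli theorem, a subsequence converges uniformly, together with its machine frequencies.

Pass to the limit in the integral form of (6). The terms $e_i$ disappear, $g$ becomes zero, and the angles of responsive buses become constant. At a responsive bus without inertia, both sides of the first equation in (5) are then zero. So the limit is a hidden motion, and it is constant by Proposition 2.

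Thus every limit point satisfies $\nabla U=s$ and has machine frequencies $\omega^*$. The limit set is compact and connected, and the solutions are isolated, so it is a single point.

We now have $e_i\to0$, by continuity at machines and by (6) elsewhere. This gives $\omega_i\to\omega^*$ at responsive buses. The two summands $G_i(\omega_i)-G_i(\omega^*)$ and $F_i(\omega^*)-F_i(\omega_i)$ of $e_i$ have the same sign, so both tend to zero. Proposition 1 gives optimality.

Finally, by monotonicity each $R_i(\omega^*)$ is a 1-Lipschitz function of $\sum_iP_i^I$. So $s$ is continuous in the load, and on each hyperplane of constant aggregate load it is a translate of $-(P^I,Q^I)$. Fubini's theorem gives the last claim. ∎

Confinement can be certified from the initial energy, by the usual argument.

**Corollary 5.** *Under the hypotheses of Theorem 4, let $\mathcal N^Q=\emptyset$ and $\mathcal D=\{\theta:|\theta_i-\theta_j|\le\pi/2\text{ on }\mathcal E\}$. Suppose that $\nabla U=s$ has a solution $\theta^*$ in the interior of $\mathcal D$. Then $\hat U(\theta^*)<\min_{\partial\mathcal D}\hat U$, and every trajectory that starts in $\mathcal D$ with $H<\min_{\partial\mathcal D}\hat U$ converges to $\theta^*$, modulo a common shift.*

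*Proof:* Modulo shifts, $\mathcal D$ is compact and $\hat U$ is strictly convex on it. So $\theta^*$ is the unique minimizer and the only critical point in $\mathcal D$. Since $H$ does not increase, the trajectory stays in a compact part of the interior. There $\nabla_a^2U$ is a proper principal submatrix of the Laplacian of a connected graph, and is positive definite. Theorem 4 applies. ∎

### C. The impact of deadband

As in [1, Section IV-C], suppose that $G_i\equiv0$ at every bus. At each generator, let $F_i$ vanish on $[-\delta_i/2,\delta_i/2]$ and decrease strictly outside this interval.

**Corollary 6.** *For almost every load that can be balanced and has $\sum_iP_i^I\ne0$, every confined trajectory converges as in Theorem 4, whatever the widths of the deadbands.*

*Proof:* Since $\sum_iF_i(\omega^*)=\sum_iP_i^I\neq0$, some generator has $|\omega^*|>\delta_i/2$. That generator is responsive. ∎

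### D. Example

Take the path $1-0-2$ with $M_i=V_i=B_{ij}=1$ and $G_i\equiv0$. Use droop control of slope one, with $\delta_0=2$ and $\delta_1=\delta_2=6$. If the aggregate load is $d\in(0,2)$, then $\omega^*=-1-d$ and only bus $0$ is responsive.

*DC flows.* For every distribution of the load and all small $b$, the linearized model has the solution

$$\theta_0=\omega^*t,\qquad\theta_1=\omega^*t+p_1+b\sin t,\qquad\theta_2=\omega^*t+p_2-b\sin t .$$

So the frequencies fail to synchronize for an open set of loads.

*AC flows.* Suppose that $p_0=0$ and $|p_1|<1$. Each small oscillation of $\ddot\psi=p_1-\sin\psi$ gives a confined trajectory $\theta_0=\omega^*t$, $\theta_{1,2}=\omega^*t\pm\psi$. So the exceptional loads in Theorem 4 cannot be omitted.

**Remark 7.** *The DC example shows that [1, Corollary 5] needs an additional hypothesis when the deadbands differ. Uniqueness of $\omega^*$ does not give the unique maximizer of the Lagrangian that its proof requires. Corollary 6 recovers the intended conclusion for confined AC trajectories at almost every load.*

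## V. Forward Engineering

The controller of [1, Section V] replaces $F_i(\omega_i)$ in (1) by $F_i(\omega_i+\mu_i)$, where

$$\dot\mu_i=\xi_i\Big(F_i(\omega_i+\mu_i)-P_i^I-\sum_jS_{ij}\Big),\qquad\dot S_{ij}=\zeta_{ij}(\mu_i-\mu_j). \tag{8}$$

Here $S_{ij}=-S_{ji}$ for $(i,j)\in\mathcal E$, and the gains $\xi_i$ and $\zeta_{ij}=\zeta_{ji}$ are positive. Suppose that $\sum_iF_i(\gamma)=\sum_iP_i^I$ for some $\gamma$. As in Proposition 1, the values $F_i(\gamma)$ solve the economic dispatch problem, which is (4) with $P^S=0$.

In this section we put $\omega^*=0$ and $p_i=F_i(\gamma)-P_i^I$, and we call bus $i$ responsive if $G_i(\omega)\ne0$ for all $\omega\neq0$. The vector $s$, the set $\mathcal G$ and confinement are defined accordingly. The aggregate load may be zero.

**Theorem 8.** *Suppose that at least one bus is responsive in this sense and that $\Delta(s)\ne0$. Then, for any positive gains, every confined trajectory of the closed loop converges, modulo a common shift, to a solution of $\nabla U=s$. In particular, each $P_i$ converges to the economic injection $F_i(\gamma)-P_i^I$. The frequency deviations of the machines converge to zero.*

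*Proof:* Choose $S^*$ with $\sum_jS^*_{ij}=p_i$, and define

$$H_c=\sum_i\frac{(\mu_i-\gamma)^2}{2\xi_i}+\sum_{(i,j)\in\mathcal E}\frac{(S_{ij}-S_{ij}^*)^2}{2\zeta_{ij}},\qquad d_i=F_i(\gamma)-F_i(\omega_i+\mu_i).$$

Equation (6) holds with $e_i=G_i(\omega_i)+d_i$, and

$$\dot H+\dot H_c=-\sum_i\omega_iG_i(\omega_i)-\sum_i(\omega_i+\mu_i-\gamma)d_i .$$

Every product on the right is nonnegative. Hence $H+H_c$ converges, and $\mu$, $S$ and the machine frequencies are bounded. The estimates in Lemma 3, applied to $G_i$ at $0$ and to $-F_i$ at $\gamma$, show that $G_i(\omega_i)$ and $d_i$ are negligible. So is $\omega_i$ at responsive buses. By (8), $H_c$ is uniformly continuous, and therefore so is $H$. The rest of the proof of Lemma 3 and the limit set argument of Theorem 4 apply unchanged. ∎

We make no claim that $\mu$ and $S$ converge. On the path of Section IV-D with equal gains and $F_1=F_2=0$, they have an undamped antisymmetric mode that does not affect the network.

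## VI. Conclusion

In every connected lossless AC network and at almost every load, one responsive bus makes all confined trajectories converge to a solution of the reverse-engineered cost minimization problem. One frequency-sensitive load does the same for the economic dispatch controller. The proof gives neither a practical formula for $\Delta$ nor a convergence rate. Line losses and governor dynamics are not covered.

## Appendix: Absence of Hidden Motions

All fields have characteristic zero. We use three standard facts.

- A derivation extends uniquely to an algebraic extension. For an extension of finite transcendence degree, that degree is the dimension of the space of derivations over the base field.
- Puiseux series over an algebraically closed field form an algebraically closed field. So do Hahn series, that is, series with well-ordered support, with exponents in a divisible ordered group [17].
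- Projections of semialgebraic sets are semialgebraic, and a semialgebraic set with empty interior lies in the zero set of a nonzero polynomial [18].

A *monomial change* replaces $u=(u_1,\dots,u_n)$ by $(u^{m_1},\dots,u^{m_n})$, where $m_1,\dots,m_n$ is a basis of $\mathbb Z^n$. The vectors $w$ and $q$ below are then replaced by $(m_j\cdot w)_j$ and $(m_j\cdot q)_j$.

### A. Averaging

Let $\mathbb F$ be an algebraically closed field of finite transcendence degree over $k$. Put $\mathcal O=\mathbb F[[\varepsilon]]$, and let a bar denote the constant term. Consider a derivation $D=\sum_{l\ge l_0}\varepsilon^lD_l$ of $\mathbb F((\varepsilon))$, where each $D_l$ is a $k$-derivation of $\mathbb F$ acting on coefficients. In particular $D\varepsilon=0$.

**Lemma 9.** *Let $u_1,\dots,u_n$ be units of $\mathcal O$, and put $w_j=Du_j/u_j$. Let $z$ be a finite list of elements of $\mathcal O$ such that $Dz_i\in\mathcal O$ and $\mathbb F$ is algebraic over $k(\bar u,\bar z)$. Suppose that $q\in\mathbb F((\varepsilon))^n$ satisfies*

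$$Dq=0,\qquad Dw-q\in\mathcal O^n .$$

*Then, after a monomial change, there is $r\in\{0,\dots,n\}$ such that:*

1. *$q_j\in\mathcal O$ for $j>r$;*
2. *$\bar u_1,\dots,\bar u_r$ are algebraically independent over the field generated by $\bar u_{r+1},\dots,\bar u_n$ and $\{\bar c:c\in\mathcal O,\ Dc=0\}$.*

*Proof:* We use induction on $n$. If $D$ contains no negative power of $\varepsilon$, then $w$, $Dw$ and $q$ lie in $\mathcal O^n$, and we take $r=0$.

Otherwise $D=\varepsilon^{-h}(\bar D+O(\varepsilon))$ with $h\geq1$ and $\bar D\ne0$. Put $\nu_j=\bar D\bar u_j/\bar u_j$. Since $\bar D\bar z=0$, we have $\nu\neq0$. In particular this case cannot occur for $n=0$. Moreover $q=\varepsilon^{-2h}(\bar D\nu+O(\varepsilon))$, so $Dq=0$ gives $\bar D^2\nu=0$.

*Step 1: the leading motion is a uniform rotation.* Let $\mathbb F_0=\ker\bar D$, which is an algebraically closed field. After a monomial change, $\nu_1,\dots,\nu_d$ are linearly independent over $\mathbb Q$ and $\nu_j=0$ for $j>d$, where $d\ge1$. Then $\mathbb F$ is algebraic over $\mathbb F_0(\bar u_1,\dots,\bar u_d)$.

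Let $\mathbb F_1=\mathbb F_0(\nu)$. If some $\bar D\nu_j\ne0$, put $t=\nu_j/\bar D\nu_j$. Then $\bar Dt=1$, $t$ is transcendental over $\mathbb F_0$, $\mathbb F_1=\mathbb F_0(t)$, and $\nu$ is affine in $t$. Otherwise $\mathbb F_1=\mathbb F_0$.

We claim that $\bar u_1,\dots,\bar u_d$ are algebraically independent over $\mathbb F_1$. If not, take a shortest relation $\sum_{m\in\mathbb Z^d}c_m\bar u^m=0$ over $\mathbb F_1$, normalized so that $c_0=1$. Its derivative is a shorter relation, so all its coefficients vanish. Hence $m\cdot\nu=-\bar Dc_m/c_m$ for some $m\ne0$. The left side is a nonzero polynomial in $t$, possibly constant. The right side is zero or a rational function vanishing at $t=\infty$. This contradiction proves the claim.

Counting transcendence degrees now gives $\mathbb F_1=\mathbb F_0$, so $\nu\in\mathbb F_0^n$. It also shows that $\mathbb F_0$ is algebraic over $k(\bar u_{d+1},\dots,\bar u_n,\bar z)$.

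*Step 2: normal form.* Let $\mathbb H$ be the field of Hahn series $\sum_{m\in\mathbb Q^d}c_mT^m$ over $\mathbb F_0$, with $\mathbb Q^d$ ordered lexicographically. Embed $\mathbb F$ in $\mathbb H$ over $\mathbb F_0$, with $\bar u_j\mapsto T_j$ for $j\le d$.

Put $\partial_j=T_j\,\partial/\partial T_j$ for $j\le d$. Let $\partial_i$, for $i>d$, be the partial derivatives with respect to a transcendence basis of $\mathbb F_0/k$, acting on the coefficients $c_m$. These derivations commute and restrict to a basis of the $k$-derivations of $\mathbb F$. Writing each $D_l$ in this basis extends $D$ to $\mathbb H((\varepsilon))$, with $\bar D=\sum_{j\le d}\nu_j\partial_j$.

Let $\pi$ extract the coefficient of $T^0$. It is $\mathbb F_0$-linear and commutes with every $\partial_i$. Since $\bar DT^m=(m\cdot\nu)T^m$, the map $\bar D$ is bijective on $\ker\pi$. For $Z=\sum_ig_i\partial_i$ with all $g_i\in\ker\pi$,

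$$[\bar D,Z]=\sum_i(\bar Dg_i)\partial_i-\sum_{j\le d}\Big(\sum_{i>d}g_i\,\partial_i\nu_j\Big)\partial_j .$$

Every vector field with coefficients in $\ker\pi$ has this form: solve first for the $g_i$ with $i>d$, and then for the others.

For $l\ge1$, conjugation by the automorphism $\exp(\varepsilon^lZ)$ changes $D$ by $-\varepsilon^{l-h}[\bar D,Z]$ and terms of higher order. We can therefore remove the $\ker\pi$ part of the coefficients, one order at a time. The compositions converge $\varepsilon$-adically to an automorphism $\Psi$ that fixes $k$ and $\varepsilon$ and preserves leading terms. The result is

$$D'=\Psi D\Psi^{-1}=\sum_ib_i\partial_i,\qquad b_i\in\mathbb F_0((\varepsilon)).$$

Thus $D'$ commutes with $\pi$, and it restricts to a derivation of $\mathbb F_0((\varepsilon))$ of the form assumed in the lemma.

*Step 3: reduction.* If $Dc=0$, then $D'(\Psi c-\pi\Psi c)=0$. A nonzero leading coefficient of $\Psi c-\pi\Psi c$ would lie in $\ker\pi\cap\ker\bar D=0$. Hence $\Psi c\in\mathbb F_0((\varepsilon))$. In particular this holds for $\tilde q_j=\Psi q_j$. Define also

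$$\tilde z=\pi\Psi z,\qquad\tilde u_j=\bar u_j\exp\big(\pi\log(\Psi u_j/\bar u_j)\big),\quad j>d .$$

These lie in $\mathbb F_0[[\varepsilon]]$ and have constant terms $\bar z$ and $\bar u_j$. We have $\tilde w_j:=D'\tilde u_j/\tilde u_j=\pi\Psi w_j$. So

$$D'\tilde z_i=\pi\Psi Dz_i\quad\text{and}\quad D'\tilde w_j-\tilde q_j=\pi\Psi(Dw_j-q_j)$$

also lie in $\mathbb F_0[[\varepsilon]]$.

By Step 1, the induction hypothesis applies to these $n-d$ units. Let $r'$ be the resulting index, and put $r=d+r'$. Property 1) holds because $\Psi$ preserves orders. Property 2) holds because $\Psi$ sends constants of $D$ in $\mathcal O$ to constants of $D'$ with the same constant term, and $\bar u_1,\dots,\bar u_d$ are independent over $\mathbb F_0$. ∎

### B. Motions under a generic constant force

Let $K/k$ be a finitely generated field extension with a $k$-derivation $D$. Let $u\in(K^\times)^n$ and $w_j=Du_j/u_j$. Let $A$ be the algebraic closure of $k(u)$ in $K$, and put $A_c=A\cap\ker D$.

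Define $W$ to be the set of $y\in\mathbb Q^n$ for which $A$ has an $A_c$-derivation $D_y$ with $D_yu_j=y_ju_j$ for all $j$. It is a linear subspace.

**Proposition 10.** *Suppose that $K=A(w,q)$ and*

$$Dw=q+f,\qquad Dq=0,\qquad f\in A^n,$$

*where $q_1,\dots,q_n$ are algebraically independent over $k$. Then $u_1,\dots,u_n$ are algebraically independent over $k$. Moreover, $m\cdot w=0$ and $m\cdot f\in A_c$ for every $m\in\mathbb Z^n\cap W^\perp$.*

*Proof:* Fix such an $m$. We first show that $\chi=m\cdot q$ lies in $A$. Suppose instead that $\chi$ is transcendental over $A$.

Complete $\chi$ to a transcendence basis $(\chi,z')$ of $A(q)/A$, using entries of $q$. Choose an integer $N\ge0$ that bounds the degree at $\chi=\infty$ of all conjugates of the $q_j$ over $A(z',\chi)$. Choose a transcendence basis $z''$ of $K/A(q)$ among the elements $w_j/\chi^N$, and put $z=(z',z'')$.

Let $\mathbb F$ be an algebraic closure of $A(z)$. By Puiseux's theorem, $K$ embeds over $A(z)$ in $\mathbb F((\varepsilon))$, with $\chi$ a negative power of $\varepsilon$. Choose a transcendence basis $(t_i)$ of $\mathbb F/k$ among $u,z$. The derivation $\sum_i(Dt_i)\,\partial/\partial t_i$ of $\mathbb F((\varepsilon))$ agrees with $D$ on $k(t,\chi)$, and hence on $K$.

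Lemma 9 applies to this extension of $D$. Indeed, $Dw-q=f\in\mathcal O^n$, $Dz'=0$, and each entry of $Dz''$ has the form $(q_j+f_j)/\chi^N\in\mathcal O$. Elements of $A$ are their own constant terms. So, after a monomial change, $u_1,\dots,u_r$ are algebraically independent over $A_c(u_{r+1},\dots,u_n)$.

The derivations $u_j\,\partial/\partial u_j$ with $j\le r$ therefore extend to $A$, and the first $r$ coordinate vectors lie in $W$. In the new coordinates, $m$ is thus supported on $j>r$. Lemma 9 gives $\chi\in\mathcal O$, a contradiction.

Hence $m\cdot q\in A_c$ for all $m\in\mathbb Z^n\cap W^\perp$. Also, the derivations $D_y$, for $y$ in a basis of $W$, are linearly independent over $A$. Therefore

$$\operatorname{trdeg}(A_c/k)\ge n-\dim W,\qquad\operatorname{trdeg}(A/A_c)\ge\dim W .$$

Since $\operatorname{trdeg}(A/k)\le n$, both are equalities. So the $u_j$ are algebraically independent over $k$, and the $D_y$ span the $A_c$-derivations of $A$. Each $D_y$ annihilates $u^m$, so $u^m$ is algebraic over $A_c$ and $Du^m=0$. This gives $m\cdot w=0$, and then $m\cdot f=-m\cdot q\in A_c$. ∎

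### C. Application to the network

Fix $\mathcal G$. Wherever $\nabla_a^2U$ is invertible, define

$$L(x)=\nabla^2_{\mathcal G\mathcal G}U-\nabla^2_{\mathcal Ga}U\,(\nabla^2_aU)^{-1}\,\nabla^2_{a\mathcal G}U .$$

This is the Jacobian of $P_{\mathcal G}$ with respect to $\theta_{\mathcal G}$ when $\nabla_aU$ is held constant. Its entries are rational in the $e^{\iota\theta_i}$ and $V_i$. Let $E_{ij}$ be the symmetric matrix of the quadratic form $(y_i-y_j)^2$ on $\mathbb R^{\mathcal G}$.

**Lemma 11.** *A subspace of $\{y\in\mathbb R^{\mathcal G}:y_0=0\}$ that is invariant under all the matrices $\hat M^{-1}L(x)$ is zero.*

*Proof:* We show that the linear span $\mathcal L$ of the $L(x)$ contains $E_{ij}$ for all edges of some connected graph on $\mathcal G$. This suffices. If the subspace vanishes at bus $i$, then $0=(\hat M^{-1}E_{ij}y)_i=-y_j/\hat M_i$ for each of its vectors $y$, so it vanishes at bus $j$. Now propagate from bus $0$.

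We first remove $\mathcal N^Q$. Take the other angles near zero, and choose the complex voltages on $\mathcal N^Q$ to minimize the quadratic form $U$. They are convex combinations of the other voltages, and so are nonzero. The minimum is nondegenerate, and its value is the function $U$ of a connected network with fixed voltages, namely the Kron reduction [15].

Schur complements compose, so $\mathcal L$ contains the matrices $L$ of this reduced network at all angles near zero. By rationality, it contains them wherever they are defined. We may thus assume that $\mathcal N^Q=\emptyset$, and absorb the voltages into the $B_{ij}$.

Set $\theta_i=0$ outside $\mathcal G$ and $0<|\theta_i|<\pi/2$ on $\mathcal G$, and put $c_i=\cos\theta_i$. Then

$$L=\sum_{(i,j)\in\mathcal E,\ i,j\in\mathcal G}B_{ij}(c_ic_j+\sin\theta_i\sin\theta_j)E_{ij}+L'(c).$$

Here $L'(c)$ is the Kron reduction onto $\mathcal G$ of the remaining lines, with those incident to $i\in\mathcal G$ scaled by $c_i$. Replace each $\theta_l$ by $\sigma_l\theta_l$ with $\sigma_l=\pm1$, multiply by $\sigma_i\sigma_j$, and average over the signs. This shows that $E_{ij}\in\mathcal L$ for every line inside $\mathcal G$. Hence $L'(c)\in\mathcal L$ too.

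The value $y^TL'(c)y$ is the least Dirichlet energy of an extension of $y$. The minimizer takes values in $[\min y,\max y]$, so this minimum is continuous for $c\ge0$. Let $c_i,c_j\to1$, and let all other $c_l\to0$. Then $L'(c)\to\kappa E_{ij}$, where $\kappa>0$ if $i$ and $j$ are joined by a path through buses outside $\mathcal G$. These pairs, together with the lines inside $\mathcal G$, form a connected graph. ∎

*Proof of Proposition 2:* The critical values of $\nabla U$, as a map from states modulo shifts to $\mathcal S$, form a semialgebraic set. By Sard's theorem this set is null, so it lies in a hypersurface. Off that hypersurface, 1) holds.

For 2), fix $\mathcal G$ and bus $0$, and use the entries of $s$ other than $p_0$ as coordinates on $\mathcal S$. Let $k_0$ be the countable field generated by $\iota$, the $\hat M_i$, the $B_{ij}$ and the fixed voltages. Suppose first that the coordinates of $s$ are algebraically independent over $k_0$.

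Consider a hidden motion. It is analytic in time, since $a$ is locally an analytic function of $\theta_{\mathcal G}$. Let $s_a$ denote the entries of $s$ that correspond to $a$, and put $k=k_0(s_a)$. For $j\in\mathcal G\setminus\{0\}$, define

$$u_j=e^{\iota\theta_j},\qquad w_j=\iota\dot\theta_j,\qquad q_j=\iota p_j/\hat M_j,\qquad f_j=-\iota P_j/\hat M_j .$$

Let $X$ be the list of the functions $e^{\iota\theta_i}$ with $i\neq0$ and $V_i$ with $i\in\mathcal N^Q$. Take $K=k(X,w,q)$, a field of meromorphic germs, with $D=d/dt$.

The equations $\nabla_aU=s_a$ have an invertible Jacobian, so every $k(u)$-derivation of $k(X)$ is zero. Thus $X$ is algebraic over $k(u)$, the field $K$ is stable under $D$, and Proposition 10 applies. The field $k_0(X)$ contains $u$ and $s_a$, which are jointly algebraically independent over $k_0$. Together they have as many entries as $X$. So the entries of $X$ are algebraically independent over $k_0$.

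Extend each $y\in W$ by $y_0=0$. Since $D_y$ annihilates $k$, implicit differentiation gives $\iota D_yP_i=(Ly)_i$ for $i\in\mathcal G$. By (5), $P_0=p_0$ lies in $A_c$. By Proposition 10, so does $m\cdot f$ for each $m\in\mathbb Z^n\cap W^\perp$. Applying $D_y$ yields

$$(Ly)_0=0,\qquad\sum_{j\neq0}m_j(Ly)_j/\hat M_j=0 .$$

These are rational identities over $k_0$ in the independent quantities $X$. They therefore hold at every state where $L$ is defined. They say that the real span of $W$ is invariant under every $\hat M^{-1}L(x)$. Lemma 11 gives $W=0$, and Proposition 10 then gives $w=0$. So $\theta_{\mathcal G}$ is constant, and by regularity so is $a$.

It remains to pass from algebraically independent $s$ to the complement of a hypersurface. Consider the flow defined by (5) without the equation $P_0=p_0$. By analyticity, an initial condition gives a hidden motion exactly when $P_0-p_0$ and all its time derivatives vanish there. These derivatives are rational in $(\cos\theta,\sin\theta,V,\dot\theta_{\mathcal G},s)$, with powers of $\det\nabla_a^2U$ as denominators. By Hilbert's basis theorem, finitely many of them suffice.

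A nonconstant hidden motion has $\dot\theta_{\mathcal G}\ne0$ at some time. So the set of $s$ that admit one is a projection of a semialgebraic set. It misses the dense set of algebraically independent points, so it has empty interior and lies in a hypersurface. Take for $\Delta$ the product of the polynomials obtained for 1) and for the finitely many choices of $\mathcal G$ and bus $0$. ∎
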